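# A Short Convergence Proof for the Box-Constrained Lasso Homotopy without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract:** The homotopy method solves the box-constrained Lasso by following its regularization path. Liang and Wang showed that, under a unique index assumption and a non-degeneration assumption, every step has positive length and stays on the path.

We give a short, self-contained proof of this theorem, in which one identity handles all four kinds of breakpoint. We also show that the unique index assumption, including a unique initial index, implies both the non-degeneration assumption and termination at an optimal solution. No rank condition is imposed on the design matrix.

**AMS Subject Classification:** 90C25, 90C20

**Key Words:** Lasso, homotopy, box constraints, regularization path

## 1. Introduction

The Lasso [1] is a standard model for sparse regression, and its penalty parameter is usually chosen by comparing solutions over a range of values. The homotopy method [2, 3] computes these solutions as one piecewise linear path. The delicate point in its analysis is to show that an index which has just changed status does not change back at once.

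Liang and Wang [4] extended the method to box constraints. Their main result [4, Theorem 2] states that, under two assumptions, the algorithm follows the path and the parameter decreases strictly. Their argument distinguishes four recursion cases and four step sizes. It treats one step size in detail, using a lemma and a non-recursion theorem that are stated without proof.

For the classical Lasso, correctness was proved by Efron et al. [3] for independent columns, and by Tibshirani [5] using pseudoinverses. Bringmann et al. [6] derived it from a nonnegative least squares problem and three lemmas on the types of breakpoint. For a related homotopy, Lei [7] compared the signs of slopes before and after a breakpoint. Schmelzer and Hastie [8] describe a scheme that includes box constraints, under a standing nonsingularity assumption. Ties can be handled by different algorithms that solve a quadratic program for each direction [6, 9].

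In this work, the four step sizes of [4] are treated as a single ratio test on affine slacks. At a breakpoint one slack replaces another, and the product of their slopes is minus a squared norm. The theorem then follows by a short induction, with no matrix inverse, no auxiliary optimization problem and no separate recursion cases. A few more lines show that the second assumption of [4] follows from the first.

The identity has antecedents. For the classical Lasso with invertible Gram matrices, an equivalent formula is obtained by block elimination in [10, proof of Lemma 10]. Our derivation is the usual monotonicity computation for linear complementarity problems; see [11] for that theory and for parametric pivoting. The counting argument for termination goes back to [2]. Our contribution is the reduction of the whole theorem to this identity, and the removal of the second assumption.

## 2. The Homotopy Algorithm for the Box-Constrained Lasso

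Let $A=[a_1\ \dots\ a_n]\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, $\kappa>0$ and $W=\mathrm{Diag}(w_1,\dots,w_n)$ with $w_i\ge0$. Put $b_i=\kappa/w_i\in(0,\infty]$. The Lasso with parameter $t>0$ and constraint $\|Wx\|_\infty\le\kappa$ is

$$\min_x\ \tfrac12\|Ax-y\|_2^2+t\|x\|_1\quad\text{s.t.}\quad |x_i|\le b_i,\ \ i=1,\dots,n. \tag{1}$$

Write $c=A^T(y-Ax)$. The algorithm lowers $t$ from $\lambda^0=\|A^Ty\|_\infty$ to a target $\lambda>0$. We assume $\lambda<\lambda^0$, since otherwise $x=0$ is optimal.

At iteration $k$ the algorithm holds a point $x^k$, a parameter $\lambda^k$, and a partition of the indices into $I_1^k$ (at a bound), $I_2^k$ (the *base*) and $I_3^k$ (at zero). Each $i\in I_1^k\cup I_2^k$ carries a sign $s_i=\pm1$.

**1. Direction.** Take any solution $d^k$ of

$$a_i^TAd^k=s_i\quad(i\in I_2^k),\qquad d_i^k=0\quad(i\notin I_2^k), \tag{2}$$

and move along

$$x=x^k+\gamma d^k,\qquad t=\lambda^k-\gamma,\qquad c=c^k-\gamma A^TAd^k. \tag{3}$$

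**2. Step size.** Each index has one *equation* and one or two *slacks*. The slacks are affine functions of $\gamma$.

| Set | Equation | Slack | Move when the slack reaches $0$ |
|---|---|---|---|
| $I_3$ | $x_i=0$ | $t-sc_i$, for $s=\pm1$ | to $I_2$, with $s_i:=s$ |
| $I_2$ | $c_i=s_it$ | $s_ix_i$ | to $I_3$ |
| $I_2$ | $c_i=s_it$ | $b_i-s_ix_i$, if $b_i<\infty$ | to $I_1$ |
| $I_1$ | $x_i=s_ib_i$ | $s_ic_i-t$ | to $I_2$ |

Two slacks of the same index sum to $2t$ or $b_i$, so they cannot vanish together. The step size is

$$\gamma^k=\min\Big(\{\lambda^k-\lambda\}\cup\{\gamma\ge0:\text{ a slack of negative slope vanishes at }\gamma\}\Big). \tag{4}$$

The four rows give the step sizes $\gamma_+^k,\gamma_-^k,\gamma_{--}^k,\gamma_{++}^k$ of [4, (13)–(16)], in that order.

**Algorithm 1** (Liang and Wang [4]).

- *Step 1.* Set $k=0$ and $x^0=0$. Put an index $i_0$ maximizing $|a_i^Ty|$ in $I_2^0$, with $s_{i_0}=\operatorname{sgn}(a_{i_0}^Ty)$. Put all other indices in $I_3^0$.
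- *Step 2.* Compute $d^k$ from (2) and $\gamma^k$ from (4).
- *Step 3.* Set $x^{k+1}=x^k+\gamma^kd^k$ and $\lambda^{k+1}=\lambda^k-\gamma^k$. Stop if $\lambda^{k+1}=\lambda$.
- *Step 4.* Move an index attaining (4) as the table prescribes, increase $k$ by one, and return to Step 2.

**Remark.** This description makes two conventions explicit.

(a) As printed, [4, (13)] also admits the zero of an increasing slack. It would then return $0$ for any index that has just moved to $I_3$. We follow the accompanying text of [4], where a step ends only when a condition is about to be violated.

(b) The initial base is not spelled out in [4]. An empty base would give a step of length zero that brings in $i_0$, and the unique index assumption for this step says that $i_0$ is unique. We count iterations after this step, in agreement with the assertion $\gamma^0>0$ in [4].

All four moves have the same form. When $i$ moves, put

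$$g=\varepsilon(x_i-p),\qquad h=\varepsilon(s_it-c_i), \tag{5}$$

where $(\varepsilon,p)=(s_i,0)$ for a move between $I_2$ and $I_3$, and $(\varepsilon,p)=(-s_i,s_ib_i)$ for a move between $I_2$ and $I_1$. Inside the base, $i$ has slack $g$ and equation $h=0$. Outside the base, it has slack $h$ and equation $g=0$. Thus **a move exchanges the roles of $g$ and $h$ at a point where both vanish.** We call the slack that caused the move the *old slack*, and the other member of the pair the *new slack*.

The equations of the table therefore hold throughout the run: they hold initially, they persist along (3) by (2), and they survive each move. In particular, $s_i=a_i^T(y-Ax^k)/\lambda^k$ on the base. Hence (2) is the system of normal equations of a least squares problem, and it always has a solution.

## 3. Convergence Analysis

The assumptions of [4] are as follows.

**Assumption 3.1** (Unique index). The initial index $i_0$ is unique, and whenever Step 4 is reached, only one index attains the minimum in (4).

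**Assumption 3.2** (Non-degeneration). At no iteration $k\ge1$ is there an index $i$ with

$$|x_i^k|\in\{0,b_i\},\qquad d_i^k=0,\qquad |c_i^k|=\lambda^k,\qquad a_i^TAd^k=\operatorname{sgn}(c_i^k).$$

A *regularization path* assigns a solution $x^*(t)$ of (1) to each $t>0$. A vector $d$ is its *direction* at $x^*(t)$ if $x^*(t-\gamma)=x^*(t)+\gamma d$ for all small $\gamma\ge0$.

We first record the standard sufficient condition for optimality.

**Lemma 3.1.** *If $t>0$, the equations of the table hold and all slacks are nonnegative, then $x$ solves (1).*

*Proof.* Each $x_i$ minimizes $t|\zeta|-c_i\zeta$ over $|\zeta|\le b_i$. Indeed, for $i\in I_2\cup I_3$ this function is nonnegative and vanishes at $x_i$. For $i\in I_1$ it is at least $(t-|c_i|)b_i$, which is its value at $x_i$. So every feasible $z$ satisfies $t\|z\|_1\ge t\|x\|_1+c^T(z-x)$. Now add the convexity inequality $\frac12\|Az-y\|_2^2\ge\frac12\|Ax-y\|_2^2-c^T(z-x)$. □

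The next identity takes the place of the four recursion cases.

**Theorem 1.** *Suppose that $i$ moves at the end of iteration $k$. Let $\sigma$ be the slope of the old slack in iteration $k$, and $\sigma'$ the slope of the new slack in iteration $k+1$. Then*

$$\sigma\sigma'=-\|A(d^{k+1}-d^k)\|_2^2. \tag{6}$$

*Proof.* Of the two directions, let $d^{\rm in}$ be the one computed with $i$ in the base and $d^{\rm out}$ the other. Put $\delta=d^{\rm in}-d^{\rm out}$. By (2), (3) and (5), the two slopes are

$$\varepsilon d_i^{\rm in}=\varepsilon\delta_i\qquad\text{and}\qquad\varepsilon(a_i^TAd^{\rm out}-s_i)=-\varepsilon a_i^TA\delta. \tag{7}$$

An index $j\ne i$ lies either in both bases, so that $a_j^TA\delta=0$, or in neither, so that $\delta_j=0$. Hence

$$\|A\delta\|_2^2=\sum_j\delta_j\,a_j^TA\delta=\delta_i\,a_i^TA\delta=-\sigma\sigma'.\qquad\square$$

We can now prove the main theorem of [4].

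**Theorem 2.** *Under Assumptions 3.1 and 3.2, every iteration of Algorithm 1 has $\gamma^k>0$, and $x^k+\gamma d^k$ solves (1) with $t=\lambda^k-\gamma$ for all $\gamma\in[0,\gamma^k]$. Thus $\{\lambda^k\}$ decreases strictly, and $d^k$ is the direction of a regularization path at $x^k$.*

*Proof.* We prove by induction:

$$(P_k)\qquad\text{every slack of iteration }k\text{ is positive for all small }\gamma>0.$$

This suffices. Under $(P_k)$, a slack of negative slope has a positive zero, and every other slack is positive for all $\gamma>0$. So $\gamma^k>0$, all slacks are nonnegative on $[0,\gamma^k]$, and Lemma 3.1 applies.

For $k=0$ we have $s_{i_0}x_{i_0}=\gamma/\|a_{i_0}\|_2^2$. All other slacks are positive at $\gamma=0$, because $i_0$ is unique.

Assume $(P_k)$, and let $i$ move at the end of iteration $k$. By Assumption 3.1, the slacks of all other indices are positive at $\gamma^k$, and they start iteration $k+1$ with the same values. The new slack of $i$ starts at $0$, so its second slack, if any, starts at $2\lambda^{k+1}$ or $b_i$. It remains to show that $\sigma'>0$.

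Since $\sigma<0$, identity (6) gives $\sigma'\ge0$. If $\sigma'=0$, then $g$ and $h$ both vanish throughout iteration $k+1$. This means $x_i\equiv p$ and $c_i\equiv s_it$, which Assumption 3.2 forbids. Hence $(P_{k+1})$ holds. □

The proof of the theorem of [4] is now complete. The following supplement removes Assumption 3.2 and establishes termination.

**Theorem 3.** *Under Assumption 3.1 alone, the columns of every base are linearly independent and Assumption 3.2 holds. The conclusions of Theorem 2 therefore hold. Moreover, Algorithm 1 stops after at most $5^n$ iterations at a solution of (1) with $t=\lambda$.*

*Proof.* Repeat the induction above, adding independence of the base columns to $(P_k)$. This holds for $k=0$ because $a_{i_0}\ne0$.

Let $i$ move at the end of iteration $k$, and put $J=I_2^k\cup\{i\}$. This set contains both bases. Suppose that $i$ is entering the base and $a_i=\sum_{j\in I_2^k}u_ja_j$. Then $c_i=t\sum_ju_js_j$ during iteration $k$, so the old slack $h$ is a constant multiple of $t$. It vanishes at $t=\lambda^{k+1}>0$, hence identically, which contradicts $\sigma<0$. Thus the columns indexed by $J$ are independent, whether $i$ enters or leaves.

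The vector $\delta$ is supported on $J$, and it is nonzero by (7) because $\sigma\ne0$. So $A\delta\ne0$, and (6) gives $\sigma'>0$. This completes the induction without Assumption 3.2.

By $(P_k)$, for small $\gamma>0$ each index has $|c_i|\ne t$ or $0<|x_i|<b_i$. An index violating Assumption 3.2 would have neither, so that assumption holds.

Finally, by independence, the sets and signs determine $x$ as an affine function of $t$ through the equations of the table. They therefore determine every slack as a function of $t$. The slack that ends iteration $k$ is negative for $t<\lambda^{k+1}$, so no later iteration has the same sets and signs. There are five choices of set and sign for each index, and hence at most $5^n$ iterations. The last point is optimal by Theorem 2. □

## 4. Concluding Remarks

In the absence of ties, identity (6) turns the decreasing slack that ends one step into an increasing slack for the next. This is why Algorithm 1 neither stalls nor leaves the path.

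Some restriction on ties is needed, even at the start. Take $W=0$, $a_1=(1,0)^T$, $a_2=(2,1)^T$ and $y=(1,-1)^T$, so that $A^Ty=(1,1)^T$. Putting both maximizers in the initial base gives $d^0=(3,-1)^T$ and $\gamma^0=0$. The proof of Theorem 2 does, however, apply unchanged to any other initialization that satisfies the equations of the table and $(P_0)$.
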